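# A Phase Change for the Sorting Step of GAGA_QR

Claude

*Autonomous unpublished manuscript*

## Abstract

The GAGA_QR algorithm sorts the predictors by the magnitudes of their least-squares coefficients, orthogonalizes them in that order, and applies a method designed for orthogonal designs. However, the orthogonal basis then depends on the noise. In this article, we ask whether the sorting alone can turn noise into signal, and we find a phase change in the condition number $\kappa$ of the Gram matrix. If $\kappa<1+\sqrt2$, the null effects are sub-Gaussian with a dimension-free constant, and a growth factor of order $\log p$ gives consistent model selection. If $\kappa$ is a large constant, there are standardized designs on which every growth factor from $2$ to $p^{1-\kappa^{-c}}$ fails, even under pure noise. Moreover, this bound is optimal up to the value of $c$. The upper bounds also cover least squares refitted after any coordinatewise screening that ignores signs and retains the true variables.

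## 1 Introduction

Ranking the coefficients of a full regression and then refitting is an old approach to signal recovery. Freedman (1983) showed that it can make noise look significant, and analyzed the effect for orthonormal designs. Zheng and Loh (1995) and Pokarowski and Mielniczuk (2015) rank by $t$-statistics and minimize a penalized residual sum of squares along the ranking. Their criteria charge for every variable in a model, so they need no bound on the contribution of a single variable.

Wang, Wang and Guo (2019) proposed the global adaptive generative adjustment (GAGA) algorithm, which learns one ridge penalty per coefficient using a growth factor $\alpha$. For orthogonal designs, their Theorem 2.1 shows that $\alpha$ of order $\log p$ removes all null variables. Their variant GAGA_QR handles a general design by sorting the columns, computing a QR-decomposition, and running GAGA on $Q$. They regard this variant as compatible with the orthogonal theory. But $Q$ is a function of the response, and one large entry of $Q^Ty$ is enough to enlarge the selected model.

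We know of no earlier analysis of these entries. The best applicable bound that we know is uniform over all submodels. If the correlation matrix of the columns is within $\delta<1$ of the identity in operator norm, Bachoc, Blanchard and Neuvial (2018, Theorem 3.3) bound the expected largest null statistic by
$$\sqrt{2\log 2p}+\frac{2\delta\sqrt{1+\delta}}{1-\delta}\sqrt{2p\log6}.$$
This certifies a logarithmic $\alpha$ only when $\delta=O(\sqrt{\log p/p})$. The order $\sqrt p$ is attained in Berk et al. (2013, Theorem 6.2), where the submodel is chosen to maximize significance.

This work makes three contributions. Firstly, we prove a logarithmic bound for every fixed $\delta<\sqrt2-1$, for sorting and for other rules that ignore signs. Secondly, we show that a bounded condition number does not suffice: plain sorting can produce statistics of size $p^{1/2-\epsilon}$, nearly as large as those of an adversarial search. Thirdly, we show that the best possible $\epsilon$ is $\kappa^{-\Theta(1)}$.

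Section 2 describes the algorithm and states the results. Section 3 concludes. The proofs are in the Appendix.

## 2 Sorting Before the QR-Decomposition

### 2.1 A Start From the Sorted Effects

Let $y=X\beta^*+\varepsilon$, where $\varepsilon\sim N(0,I)$ and $X$ has $p$ linearly independent columns. Write
$$G=X^TX,\qquad V=G^{-1},\qquad b=VX^Ty,\qquad \mathcal Q=\{j:\beta_j^*\ne0\},\qquad q=|\mathcal Q|.$$
We call $X$ *$\kappa$-conditioned* if, after some rescaling of its columns, the spectrum of $G$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. The case $\kappa=1$ is that of orthogonal designs.

Let $\hat\beta^S$ be the least-squares fit on the columns in $S$. For $j\in S$, put
$$Z_j(S)=\hat\beta_j^S\Big/\sqrt{((G_{SS})^{-1})_{jj}}.$$

GAGA_QR takes the permutation matrix $P$ that sorts the $|b_j|$ in decreasing order and factors $XP=QR$. It returns $\hat\beta^*=PR^{-1}\hat\theta$, where $\hat\theta$ is the output of GAGA on $(y,Q)$. By the Gram–Schmidt process, the entry of $Q^Ty$ belonging to variable $j$ is, up to sign, the *sorted effect*
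$$\theta_j=Z_j(S_j),\qquad S_j=\{i:|b_i|\ge|b_j|\}.$$

We take $\alpha\ge2$ and, as in the theory of Wang et al., run GAGA to its limit. Put $\tau_\alpha=\sqrt\alpha+\sqrt{\alpha-1}$. By their Theorem A.1, the penalty on $\theta_j$ diverges if $|\theta_j|<\tau_\alpha$, so that $\hat\theta_j=0$. Otherwise it converges to the smaller root of
$$(\alpha-1)\lambda^2+(2\alpha-1-\theta_j^2)\lambda+\alpha=0.$$
This root is at most $\sqrt{\alpha/(\alpha-1)}$, so the final penalty $\lambda^*=\lambda/\alpha$ is below $1$. The truncation condition $\theta_j^2\le\lambda^*(1+\lambda^*)$ then fails, and $|\hat\theta_j|\ge|\theta_j|/2$.

Since $R$ is triangular, the selected model is the initial segment
$$\hat{\mathcal Q}=\bigcup\{S_j:|\theta_j|\ge\tau_\alpha\}.$$
The output vanishes outside this segment and is nonzero at its last variable.

### 2.2 Selection That Ignores Signs

Fix $j\notin\mathcal Q$. We call a random set $S$ *sign-blind at $j$* if it always contains $\mathcal Q\cup\{j\}$ and, for every other $i$, the event $\{i\in S\}$ is determined by $(|b_i|,b_j)$. The set $S_j\cup\mathcal Q$ is an example. Ranking by absolute $z$-statistics, or screening them at a fixed level, gives further examples once $\mathcal Q\cup\{j\}$ is added.

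For $\kappa>1$, define
$$\vartheta_\kappa=\frac{\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}}{\operatorname{arccosh}\kappa}.$$
Then $\vartheta_\kappa>1$ exactly when $\kappa<1+\sqrt2$, and $\vartheta_\kappa\sim2/(\sqrt\kappa\log\kappa)$ as $\kappa\to\infty$.

**Theorem 2.1.** *Let $\kappa>1$, $0<\vartheta\le1$ and $\vartheta<\vartheta_\kappa$. There is $\sigma=\sigma(\kappa,\vartheta)\ge1$ such that, for every $\kappa$-conditioned $X$, every $\beta^*$, every $j\notin\mathcal Q$ and every $S$ that is sign-blind at $j$,*
$$\mathbb P(|Z_j(S)|\ge x)\le2\exp\Big(-\frac{x^2}{2\sigma^2p^{1-\vartheta}}\Big),\qquad x>0.$$
*If $\kappa<1+\sqrt2$, we may take $\vartheta=1$, and the bound does not depend on $p$. Moreover, $\sigma(\kappa,1)=1+O(\kappa-1)$ as $\kappa\to1$.*

The theorem makes no assumption on sparsity, coherence or row sums. It gives the following guarantee for the output of GAGA_QR.

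**Corollary 2.2.** *In the same setting, assume $\min_{j\in\mathcal Q}|\beta_j^*|\ge3\tau_\alpha\max_i\sqrt{V_{ii}}$. Then*
$$\mathbb P(\hat{\mathcal Q}\ne\mathcal Q)\le3p\exp\Big(-\frac{\tau_\alpha^2}{2\sigma^2p^{1-\vartheta}}\Big).$$

For $\kappa<1+\sqrt2$, the choice $\alpha=(\frac12+\epsilon)\sigma^2\log p$ is therefore consistent. The constant is sharp as $\kappa\to1$, since $\alpha=(\frac12-\epsilon)\log p$ fails on orthogonal designs under pure noise.

### 2.3 Another Regime for Large Condition Numbers

The next theorem shows that a power of $p$ in Theorem 2.1 cannot be avoided.

**Theorem 2.3.** *There are absolute constants $c,\kappa_1>0$ with the following property. For every fixed $\kappa\ge\kappa_1$, there are $p\times p$ designs with unit-norm columns and $\lambda_{\max}(G)/\lambda_{\min}(G)\le\kappa$ such that, with probability tending to one as $p\to\infty$,*
$$\max_{j\notin\mathcal Q}\theta_j^2\ge4p^{1-\kappa^{-c}}$$
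*and, for all $2\le\alpha\le p^{1-\kappa^{-c}}$,*
$$\hat{\mathcal Q}\not\subseteq\mathcal Q,\qquad\|X(\hat\beta^*-\beta^*)\|^2\ge p^{1-\kappa^{-c}}.$$
*This holds uniformly over all $\beta^*$ supported on the first $\lfloor p/2\rfloor$ coordinates, including $\beta^*=0$.*

The design is built on a tree with a hidden sign at each internal node. Selection biases the noise at each leaf toward the sign of its parent. Along the edges, the pattern of small coefficients passes the relative signs to the regression weights. The biases of almost all leaves then add up at the root.

To combine the two theorems, let $\gamma(\kappa)$ be the infimum of those $\gamma>0$ for which, with $\alpha=p^\gamma$ and $\beta^*=0$, we have $\mathbb P(\hat{\mathcal Q}\neq\emptyset)\to0$ uniformly over $\kappa$-conditioned designs. This function is nondecreasing, and
$$\gamma(\kappa)=0\quad(\kappa\le1+\sqrt2),\qquad\frac{2-o(1)}{\sqrt\kappa\log\kappa}\le1-\gamma(\kappa)\le\kappa^{-c}\quad(\kappa\to\infty).$$
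Hence there is a finite critical condition number, at least $1+\sqrt2$, above which the growth factor must be polynomial in $p$.

## 3 Conclusion

In this paper, we study the dependence that sorting introduces into GAGA_QR. A logarithmic growth factor remains sufficient on a fixed neighbourhood of the orthogonal designs, whatever the dimension. At a large fixed condition number, a nearly linear growth factor can be necessary.

We do not determine the critical condition number or the best exponent $c$. The constant $\kappa_1$ in our construction is very large, so Theorem 2.3 is a worst-case statement and does not conflict with the simulations of Wang et al. It concerns sorting by $|b_j|$ with standardized columns. For sorting by $z$-statistics we prove only the upper bound.

# Appendix

## A Extrapolation From a Randomized Selection

We flip the selection indicators at random, bound the moments after flipping, and extrapolate back to no flipping. The flips are the randomized response of Warner (1965); see Tian and Taylor (2018) for randomization in selective inference. Here they occur only in the proof. The extrapolation is in the spirit of the polynomial method of Nisan and Szegedy (1994). The first lemma uses the Gaussian splitting of Bauerschmidt and Bodineau (2019).

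Throughout this section, $0<s<1/\kappa$ and $B=\sqrt\kappa/(1-\kappa s)$. We write $\varphi$ for the standard normal density.

**Lemma A.1.** *Let $H$ be symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and let $f_i:\mathbb R\to[1-s,1+s]$ be measurable. For every vector $h$, the law with density proportional to $e^{-z^THz/2+h^Tz}\prod_if_i(z_i)$ has covariance at most $BI$.*

*Proof.* Multiply $z$ by $\kappa^{1/4}$, so that $I\preceq H^{-1}\preceq\kappa I$. We must now bound the covariance by $\kappa/(1-\kappa s)$.

Before reweighting by the $f_i$, write $z=\phi+g'$ and $\phi=H^{-1}h+(H^{-1}-I)^{1/2}g$, with $g,g'$ independent standard Gaussian vectors. After reweighting, the $z_i$ are still independent given $g$, with densities proportional to $f_i(z_i)\varphi(z_i-\phi_i)$.

Let $m_i(\phi_i)$ be the conditional mean. The conditional variance is $m_i'(\phi_i)$. For $\xi\sim N(0,1)$ we have $\mathbb E(\xi^2-1)_+=2\varphi(1)<1/2$, so
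$$0\le m_i'\le1+\frac{\mathbb E[(f_i(\phi_i+\xi)-1+s)(\xi^2-1)]}{\mathbb Ef_i(\phi_i+\xi)}\le1+\frac s{1-s}=:\chi.$$

The reweighted density of $g$ is proportional to $e^{-\|g\|^2/2}\prod_i(f_i*\varphi)(\phi_i)$, and $(\log(f_i*\varphi))''=m_i'-1$. Its negative logarithm therefore has Hessian at least $c_*I$, where
$$c_*=1-(\kappa-1)(\chi-1)=\frac{1-\kappa s}{1-s}>0.$$
For such a density, the Brascamp–Lieb inequality gives $\operatorname{Var}F(g)\le\mathbb E\|\nabla F\|^2/c_*$. Apply it to $F=\sum_iv_im_i(\phi_i)$ with $\|v\|=1$. By the law of total variance,
$$\operatorname{Var}(v^Tz)\le\chi+\frac{(\kappa-1)\chi^2}{c_*}=\frac\kappa{1-\kappa s}.\qquad\square$$

Let $\Gamma_\ell=((2\ell-1)!!)^{1/(2\ell)}$ be the $L^{2\ell}$ norm of a standard normal variable, and put
$$\omega=e^{\operatorname{arccosh}(1/s)},\qquad A=2\sqrt B+\kappa^{1/4}(1+\sqrt\kappa B).$$

**Lemma A.2.** *Let $G$ have spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and let $b\sim N(0,G^{-1})$. Let $d_j=1$, and for $i\ne j$ let $d_i\in\{\pm1\}$ be a function of $(|b_i|,b_j)$. Let $v$ be a polynomial map of degree at most $k$ from $\{\pm1\}^p$ into the unit ball of $\mathbb R^p$. Then for every integer $\ell\ge1$,*
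$$\|v(d)^Tb\|_{L^{2\ell}}\le A\min(\omega^k,\sqrt p)\,\Gamma_\ell.$$

*Proof.* The bound with $\sqrt p$ follows from $(v^Tb)^2\le\sum_ib_i^2$ and Minkowski's inequality in $L^\ell$.

For the other bound, let $\tilde d_j=1$ and $\tilde d_i=\epsilon_id_i$ for $i\neq j$. Here the $\epsilon_i$ are independent signs with mean $r\in[-1,1]$, independent of $b$. Put
$$F(r)=\mathbb E(v(\tilde d)^Tb)^{2\ell}.$$
For fixed $b$, the integrand is a multilinear polynomial of degree at most $2\ell k$ in the $\epsilon_i$. So $F$ is a polynomial in $r$ of degree at most $2\ell k$.

Suppose $|r|\le s$, and condition on $b_j$ and $\tilde d$. The law of $b_{-j}$ then has the form in Lemma A.1, with
$$H=G_{-j,-j},\qquad h=-b_jG_{-j,j},\qquad f_i(z)=1+r\tilde d_i\,d_i(|z|,b_j).$$
Keep these $f_i$ fixed, and let $\Psi(h)$ be the logarithm of the normalizing constant. Lemma A.1 gives $0\preceq\nabla^2\Psi\preceq BI$ everywhere. Since the $f_i$ are even, $\nabla\Psi(0)=0$. Hence the conditional mean of $b_{-j}$ has norm at most $B\|h\|\le\sqrt\kappa B|b_j|$.

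The same Hessian bound shows that the conditionally centered part $Y$ of $v(\tilde d)^Tb$ satisfies $\mathbb Ee^{\lambda Y}\le e^{B\lambda^2/2}$. Integrating its tail gives
$$\mathbb EY^{2\ell}\le2^{\ell+1}\ell!\,B^\ell\le(2\sqrt B\,\Gamma_\ell)^{2\ell}.$$
Now $|v(\tilde d)^Tb|\le|Y|+(1+\sqrt\kappa B)|b_j|$ and $\operatorname{Var}b_j\le\sqrt\kappa$. Thus $0\le F(r)\le(A\Gamma_\ell)^{2\ell}$ on $[-s,s]$.

By Chebyshev's extremal inequality, a polynomial of degree at most $n$ that is bounded by $1$ on $[-s,s]$ has modulus at most $T_n(1/s)\le\omega^n$ at the point $1$. So $F(1)\le(A\omega^k\Gamma_\ell)^{2\ell}$. $\square$

## B Properties of the Tree Design

We specify a design through the null law $N(0,V)$ of $b$. Every positive definite $V$ arises from some design.

**Lemma B.1.** *Let $b=Wg$, where $g$ is standard Gaussian and $WW^T=V$. For $j\in S$, let $x$ be the shortest vector with $(Wx)_j=1$ and $(Wx)_i=0$ for all $i\notin S$. Then $Z_j(S)=x^Tg/\|x\|$.*

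*Proof.* Put $T=S^c$. Block inversion gives
$$\hat\beta^S_S=b_S-V_{ST}V_{TT}^{-1}b_T,\qquad(G_{SS})^{-1}=V_{SS}-V_{ST}V_{TT}^{-1}V_{TS}.$$
Let $w$ be the component of row $j$ of $W$ orthogonal to the rows in $T$. Then $Z_j(S)=w^Tg/\|w\|$ and $x=w/\|w\|^2$. $\square$

**The construction.** Below, $C$ and $c$ denote positive absolute constants that may change from line to line. Let $K$ be a sufficiently large integer, and put
$$L=K^8,\qquad N=L^2,\qquad m=K^{24},\qquad a=\sqrt{(1-1/K)/m}.$$
Take a complete $m$-ary tree with root $o$, whose leaves have height $0$. The *latent variables* $\xi,\eta,\zeta,\nu,\pi,\pi'$ below are independent standard normals, collected in $g$. The *core coordinates* of $b$ are these linear forms:

- At the root, the target $b_o=\zeta+\eta_o$.
- At each non-leaf node $v$, the *anchor* $\xi_v/L$.
- At each leaf $v$ with parent $u$, the coordinate $\eta_v-a\eta_u-\xi_u$.
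- At each non-leaf node $v$ with parent $u$, and for $i=\pm1,\dots,\pm N$, the *test*
$$L\Big[\Big(1-\frac{|i|}N\Big)\xi_v-\frac iN\xi_u\Big]+\frac1L\Big[\eta_v-\operatorname{sgn}(i)a\eta_u+\frac{\nu_{v,i}+\operatorname{sgn}(i)\nu_{v,0}}{K^2}\Big].\tag{1}$$

Let $G^0$ be the precision matrix of the core coordinates, and let $\Lambda^2=\max(1,\|G^0\|)$. To equalize the column norms, attach to each core coordinate $b_j$ two *padding coordinates* at the same node, defined by
$$b_j'+b_j''=L^3\pi_j,\qquad\Lambda(b_j'-b_j'')+\ell_jb_j=\pi_j',\qquad\ell_j=(\Lambda^2+L^{-6}-G^0_{jj})^{1/2}.$$
Let $g_v$ collect the latent variables introduced at $v$. Its dimension is $3$ at a leaf and at most $6N+5\le9L^2$ in general.

**Lemma B.2.** *The covariance of $b$ is invertible. Its inverse has constant diagonal and condition number at most $K^C$, whatever the height of the tree.*

*Proof.* The matrix taking $g$ to the core coordinates has absolute row and column sums at most $K^C$, so its norm is at most $K^C$. It has a right inverse with the same property. Indeed, set $\eta_v$ and $\nu_{v,0}$ to zero at non-leaf nodes, read each $\xi_v$ from its anchor, and solve each remaining equation for its own variable $\zeta$, $\nu_{v,i}$ or leaf $\eta_v$. So $G^0$ exists and has spectrum in $[K^{-C},K^C]$.

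The maps $(b_j,\pi_j,\pi_j')\mapsto(b_j,b_j',b_j'')$ and their inverses have norms at most $K^C$, which bounds the condition number. Finally, the full precision form is the core form plus $\sum_j(\pi_j^2+\pi_j'^2)$. Every diagonal entry therefore equals $\Lambda^2+L^{-6}$. $\square$

**The recursion.** Fix $t\in[1,2]$, and call a coordinate *dropped* if its absolute value is below $t$. All estimates below are uniform in $t$.

Let $u$ be a non-leaf node and $e\in\mathbb R^2$. Consider assignments to the latent variables strictly below $u$ which, together with $(\xi_u,\eta_u)=e$, make the linear forms of all dropped coordinates strictly below $u$ vanish. Let $x^u(e)$ be the shortest such assignment. It is linear in $e$. Define
$$\mathcal E_u=\|x^u(0,1)\|^2,\qquad h_u=x^u(0,1)^Tg,\qquad h_u'=x^u(1,0)^Tg.$$
These quantities depend only on $\xi_u$, $\eta_u$ and the latent variables strictly below $u$.

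The minimization separates over the subtrees of the children $v$ of $u$. In each subtree, the following assignments make every form vanish, with all unlisted variables set to zero.

- For $e=(0,1)$, take $\nu_{v,0}=aK^2$. At a leaf take $\eta_v=a$.
- For $e=(1,0)$, take $\nu_{v,i}=K^2i$ for all $i\neq0$. At a leaf take $\eta_v=1$.

Thus the minimizers exist, and their parts in the subtree of $v$ have norms at most
$$aK^2\ \text{ and }\ 2K^{26},\ \text{ respectively}\qquad(a\text{ and }1\text{ at a leaf}).\tag{2}$$

Let $x_v$ be the part of $x^u(0,1)$ on $g_v$. If $v$ is not a leaf, let $w_v$ and $w_v'$ be its entries at $\eta_v$ and $\xi_v$. The part strictly below $v$ must be $x^v(w_v',w_v)$, so
$$h_u=\sum_v\big(x_v^Tg_v+w_vh_v+w_v'h_v'\big).\tag{3}$$
If $|\xi_v|<L$, the anchor at $v$ is dropped and $w_v'=0$. The same decomposition and remark apply to $h_u'$.

Put $s_v=\operatorname{sgn}\xi_v$ and $\Delta_v=s_us_vw_v/a-1$. The next lemma says that the weight $w_v$ carries the relative sign of $u$ and $v$.

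**Lemma B.3.** *For every non-leaf node $v$ with parent $u$, we have $\|\Delta_v\|_{L^2}\le1/K$.*

*Proof.* Call $v$ *good* if the following three conditions hold:

1. Both $|\xi_u|$ and $|\xi_v|$ lie in $[3/L,L/4]$.
2. For every $i$, the second bracket in (1) is below $L/2$ in absolute value.
3. Every padding coordinate at $v$ is at least $2$ in absolute value.

Each padding coordinate has density at most $C/L^3$. So $v$ fails to be good with probability at most $C/L+CNe^{-cL^2}+CN/L^3\le C/L$.

Suppose $v$ is good. If $\operatorname{sgn}i=-s_us_v$, the first bracket in (1) has modulus at least $\min(|\xi_u|,|\xi_v|)$. The test then exceeds $5/2$ in modulus and is not dropped. If instead
$$\operatorname{sgn}i=s_us_v,\qquad|i|=\lceil N|\xi_v|/(|\xi_u|+|\xi_v|)\rceil,$$
the first bracket has modulus at most $1/(2L)$, and the test is dropped. Hence the dropped coordinates at $v$ are the anchor and $n\ge1$ tests, all with $\operatorname{sgn}i=s_us_v$.

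Minimizing over the $\nu$-entries, the squared norm in the subtree of $v$ becomes
$$(1+\mathcal E_v)w_v^2+J(w_v-s_us_va)^2,\qquad J=\frac{K^4n}{n+1}\ge\frac{K^4}2.$$
Its minimum over $w_v$ is at most $a^2(1+\mathcal E_v)$, and the minimizer satisfies
$$\Delta_v^2\le|\Delta_v|=\frac{1+\mathcal E_v}{J+1+\mathcal E_v}\le\frac{2(1+\mathcal E_v)}{K^4}.$$

Using (2) when $v$ is not good, we obtain
$$1+\mathbb E\mathcal E_u\le1+ma^2\big(1+\mathbb E\mathcal E_v+CK^4/L\big)\le2+(1-1/K)(1+\mathbb E\mathcal E_v).$$
At height one, $\mathcal E_v\le ma^2\le1$. By induction, $1+\mathbb E\mathcal E_v\le2K$ at all heights. Since $|\Delta_v|\le K^2+1$ always holds by (2),
$$\mathbb E\Delta_v^2\le4K^{-3}+C(K^2+1)^2/L\le K^{-2}.\qquad\square$$

For a node $v$ of height $k\ge1$, put
$$\mu_k=\mathbb E[s_vh_v],\qquad H_k=\|h_v\|_{L^2},\qquad H_k'=\|h_v'1_{\{|\xi_v|\ge L\}}\|_{L^2}.$$
The following first and second moment argument is of the kind used for branching processes by Kesten and Stigum (1966).

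**Lemma B.4.** *There is an absolute constant $c_0\in(0,1]$ such that, for all $k\ge1$,*
$$\mu_k\ge c_0m^{k/2}(1-C/K)^{k-1},\qquad H_k\le2\mu_k/c_0,\qquad H_k'\le K^{-3}\mu_k.$$

*Proof.* Let $u$ have height one. A leaf $v$ contributes at most $a\|g_v\|$ in modulus to $h_u$. Unless one of its padding coordinates is dropped, it contributes exactly $a\eta_v1_{\{|\eta_v-a\eta_u-\xi_u|<t\}}$. The function
$$\psi_t(z)=\mathbb E\big[\eta1_{\{|\eta-z|<t\}}\big]=\varphi(z-t)-\varphi(z+t)$$
is $1$-Lipschitz and has the sign of $z$. Therefore
$$\mu_1\ge ma\Big(\min_{1\le t\le2}\mathbb E|\psi_t(\xi)|-Ca-CL^{-3/2}\Big)\ge c_0\sqrt m.$$
By (2), we also have $H_1\le\sqrt{3m}$ and $H_1'\le\sqrt3\,me^{-L^2/4}$. This proves the case $k=1$.

Now let $u$ have height $k+1$. By (3),
$$s_uh_u=\sum_va(1+\Delta_v)s_vh_v+s_u\sum_v\big(x_v^Tg_v+w_v'h_v'\big).$$
Given $(\xi_u,\eta_u)$, the terms of the first sum are independent. Each $s_vh_v$ is also independent of $(\xi_u,\eta_u)$. By the conditional Cauchy–Schwarz inequality and Lemma B.3, the conditional mean of this sum is within $maH_k/K$ of $ma\mu_k$ in $L^2$. By (2), its conditional variance is at most $ma^2K^4H_k^2$.

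The second sum has $L^2$ norm at most $maK^2(3L+H_k')$. The induction hypothesis includes $\mu_k\ge c_0K^{12}$, so
$$\|s_uh_u-ma\mu_k\|_{L^2}\le ma\Big[\Big(\frac1K+\frac{K^2}{\sqrt m}\Big)H_k+K^2(3L+H_k')\Big]\le\frac{C'}K\,ma\mu_k,$$
where $C'$ depends only on $c_0$. Thus $\mu_{k+1}\ge(1-C'/K)ma\mu_k$ and $H_{k+1}\le2\mu_{k+1}$. Since $ma\ge\sqrt m(1-1/K)$, the first two claims follow.

Finally, (2) and the analogue of (3) give
$$|h_u'|\le2K^{26}\sum_v\big(\|g_v\|+|h_v|+|h_v'|1_{\{|\xi_v|\ge L\}}\big).$$
The right side is independent of $\xi_u$. Hence
$$H_{k+1}'\le2K^{26}me^{-L^2/4}(3L+H_k+H_k')\le K^{-3}\mu_{k+1}.\qquad\square$$

## C Proof of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* Rescaling the columns changes neither $Z_j(S)$ nor the sign-blindness of $S$. So assume that $G$ has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.

Since $S\supseteq\mathcal Q$, the vector $\hat\beta^S-\beta^*$ is the fit of $\varepsilon$ on $S$. Also $b_i=(b-\beta^*)_i$ for $i\notin\mathcal Q$. We may therefore assume $\beta^*=0$, keeping the indices of $\mathcal Q$ always in $S$.

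Let $d_i=1$ on $S$ and $d_i=-1$ elsewhere. Put
$$D=\operatorname{diag}(d),\qquad M=(I-G)(I+G)^{-1},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Then $\|M\|\le\rho$. We use a Cayley transform expansion, as Eyre and Milton (1999) do for composite media.

The vector $z=G(b-\hat\beta^S)$ vanishes on $S$, and $\hat\beta^S$ vanishes off $S$. So $u=\hat\beta^S+z$ satisfies $Du=\hat\beta^S-z$. The identity $G\hat\beta^S+z=Gb$ becomes $(I-MD)u=(I-M)b$. Since $j\in S$,
$$\hat\beta_j^S=u_j=\sum_{k\ge0}F_k,\qquad F_k=e_j^T(MD)^k(I-M)b.$$

The term $F_0$ is centered Gaussian with variance $(I-M^2)_{jj}\le1$. For $k\ge1$, the variable $F_k/(2\rho^k)$ has the form required in Lemma A.2. Hence
$$\|F_k\|_{L^{2\ell}}\le2A\rho^k\min(\omega^k,\sqrt p)\,\Gamma_\ell\le2A(\rho\omega^\vartheta)^kp^{(1-\vartheta)/2}\,\Gamma_\ell.$$

We have $\log(1/\rho)=\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}$, and $\log\omega\to\operatorname{arccosh}\kappa$ as $s\uparrow1/\kappa$. Since $\vartheta<\vartheta_\kappa$, we can fix $s<1/\kappa$ with $\rho\omega^\vartheta<1$. Also $((G_{SS})^{-1})_{jj}\ge\kappa^{-1/2}$. Summing over $k$ gives
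$$\|Z_j(S)\|_{L^{2\ell}}\le\sigma p^{(1-\vartheta)/2}\,\Gamma_\ell,\qquad\sigma=\kappa^{1/4}\Big(1+\frac{2A\rho\omega^\vartheta}{1-\rho\omega^\vartheta}\Big).$$

All even moments of $Z_j(S)$ are thus bounded by those of $N(0,\sigma^2p^{1-\vartheta})$. So $\mathbb E\cosh(\lambda Z_j(S))\le\exp(\lambda^2\sigma^2p^{1-\vartheta}/2)$, and Markov's inequality gives the tail bound. For $\kappa$ near $1$, the choice $s=1/2$ gives $\sigma(\kappa,1)=1+O(\kappa-1)$. $\square$

*Proof of Corollary 2.2.* Let $\bar v=\max_iV_{ii}$, and consider three events.

1. $\|b-\beta^*\|_\infty<\tau_\alpha\sqrt{\bar v}$. This fails with probability at most $pe^{-\tau_\alpha^2/2}$.
2. $|Z_j(\mathcal Q)|\ge\tau_\alpha$ for all $j\in\mathcal Q$. Since $((G_{\mathcal Q\mathcal Q})^{-1})_{jj}\le\bar v$, each statistic is a unit-variance Gaussian whose mean has modulus at least $3\tau_\alpha$. So this fails with probability at most $qe^{-\tau_\alpha^2/2}$.
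3. $|Z_j(S_j\cup\mathcal Q)|<\tau_\alpha$ for all $j\notin\mathcal Q$. By Theorem 2.1, this fails with probability at most $2(p-q)\exp(-\tau_\alpha^2/(2\sigma^2p^{1-\vartheta}))$.

On the first event, all true variables precede all null variables. The second then says that the last true variable survives, and the third says that no null variable does. Hence $\hat{\mathcal Q}=\mathcal Q$ on their intersection. Adding the failure probabilities gives the bound. $\square$

## D Proof of Theorem 2.3

**One tree.** Take the tree design of height $k$. For fixed $t\in[1,2]$, the Cauchy–Schwarz inequality gives
$$\mu_k\le\mu_k/2+H_k\,\mathbb P(|h_o|\ge\mu_k/2)^{1/2}.$$
By Lemma B.4, this probability is at least $c_0^2/16$. For a suitable absolute constant $C_1$, the event
$$E_t=\{|h_o|\ge\mu_k/2,\ |\eta_o|\le C_1,\ |\xi_o|<L\}$$
therefore has probability at least $c_0^2/32$. Here $h_o$ and $\mu_k$ are computed at threshold $t$.

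The threshold relevant to $\theta_o$ is the random value $|b_o|$. Since $E_t$ does not involve $\zeta$, integrating over $\zeta$ first gives
$$\mathbb P(b_o\in[1,2],\,E_{b_o})=\int_1^2\mathbb E\big[\varphi(t-\eta_o)1_{E_t}\big]\,dt\ge\varphi(C_1+2)\frac{c_0^2}{32}.$$
We also require that the four padding coordinates at the root be at least $2$ in modulus. This costs probability at most $C/L^3$, so the resulting event has probability at least an absolute constant $c_1>0$.

On this event, apply Lemma B.1 with $S=S_o$. The anchor at the root is dropped, so $x$ vanishes at $\xi_o$. If $w$ is its entry at $\eta_o$, then its entry at $\zeta$ is $1-w$, and
$$\|x\|^2=(1-w)^2+w^2(1+\mathcal E_o).$$
Thus $w=1/(2+\mathcal E_o)$ and $\|x\|\le1$. By (2), $\mathcal E_o\le K^4$. Therefore
$$|\theta_o|\ge\frac{|h_o|}{2+K^4}-|\zeta|-|\eta_o|\ge\frac{c_0m^{k/2}(1-C/K)^k}{4K^4}-2C_1-2.$$
For large $K$ we have $(1-C/K)^2\ge K^{-12/K}=m^{-1/(2K)}$. So there is $c_K>0$ such that, for all large $k$,
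$$\mathbb P\big(\theta_o^2\ge c_Km^{k(1-1/(2K))}\big)\ge c_1.\tag{4}$$

**Many trees.** One tree has at most $18Nm^k$ coordinates. Given a large $p$, choose the largest $k$ with $18Nm^k\lceil\log p\rceil\le p/2$. Let $G$ be block diagonal, consisting of $(\Lambda^2+L^{-6})I$ followed by $\lceil\log p\rceil$ copies of the tree's precision matrix. The first block has dimension at least $p/2$ and contains the support of $\beta^*$.

By Lemma B.2, $G$ has constant diagonal and condition number at most $K^{C_2}$, for an absolute constant $C_2$. A common rescaling gives unit-norm columns and changes no sorted effect.

Different blocks span orthogonal subspaces. So the sorted effects of the roots are independent and do not depend on $\beta^*$. By (4), with probability at least $1-(1-c_1)^{\lceil\log p\rceil}$, some root satisfies
$$\theta_o^2\ge c_K'(p/\log p)^{1-1/(2K)}\ge4p^{1-1/K}$$
once $p$ is large. Take $K=\lfloor\kappa^{1/C_2}\rfloor$. Then $1/K\le\kappa^{-c}$ with $c=1/(2C_2)$, for all large $\kappa$. This proves the first assertion.

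If $2\le\alpha\le p^{1-\kappa^{-c}}$, then $\tau_\alpha^2\le4\alpha\le\theta_o^2$, so this null root belongs to $\hat{\mathcal Q}$. Its column of $Q$ is orthogonal to $X\beta^*$, and $X\hat\beta^*=Q\hat\theta$. Hence
$$\|X(\hat\beta^*-\beta^*)\|^2\ge\hat\theta_o^2\ge\theta_o^2/4\ge p^{1-\kappa^{-c}}.\qquad\square$$
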